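\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hP}{\widehat P}
\newcommand{\hA}{\widehat A}

\begin{document}

\title[Drift in the Moving Kernel of the Volatility]{Drift in the Moving Kernel of the Volatility: Testing Absence of Arbitrage from One Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

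\begin{abstract}
A continuous It\^o semimartingale offers a riskless profit whenever its drift has a component in the kernel of its spot covariance. We detect and estimate this component from $n$ noisy observations of one path on a fixed interval, when the kernel is unknown, random and moving. The state space is any separable Hilbert space, so Heath--Jarrow--Morton models with infinitely many drivers are included.

Suppose that the coefficients are bounded, the volatility is $H$-H\"older in fourth mean with $H\le1/2$, $m$ principal components leave $O(m^{1-2\alpha})$ of the spot variance unexplained, and the rest of the drift has a bounded market price of risk. For a known noise level $\eta$ and $\gamma=1/H+1/\alpha$, we prove that
$\max\{n^{-1/\gamma},(\eta^2/n)^{1/(2+2\gamma)}\}$
is the minimax rate for detecting a kernel drift that accumulates in a prescribed direction. For volatilities of bounded rank ($\alpha=\infty$) with a spectral gap, it is also the minimax rate of estimation. The level of our tests depends only on bounds for the volatility and the market price of risk, and requires no regularity. One of the tests is consistent against every nonzero kernel drift in models with locally bounded coefficients.
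\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Principal component analysis of high-frequency data is normally used to find the directions in which a system fluctuates most. In finance, the directions in which it does not fluctuate are just as important, because a drift in such a direction is a profit without risk. Let discounted prices follow
\begin{equation}\label{model}
M_t=M_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s,\qquad 0\le t\le1.
\end{equation}
On a fixed horizon the drift is usually treated as a nuisance, since by Girsanov's theorem a term $\sigma\theta$ with square integrable $\theta$ cannot be detected consistently. Ohashi and Simas \cite{OS} stressed that the null space of the quadratic variation $[M]_1$ is an exception. They split the span of $M$ into a volatility space $\mathcal W$ and a pure drift space $\mathcal D$, estimated both, and related $\mathcal D$ to the no-arbitrage restrictions of interest rate models.

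The space $\mathcal D$ consists of riskless portfolios with \emph{constant} weights. Absence of arbitrage constrains every portfolio that is riskless for an instant, that is, the whole kernel of $c_t=\sigma_t\sigma_t^*$. This kernel can be larger than that of $[M]_1$ \cite[Proposition 4.1]{OS}. When it rotates, $\mathcal D$ is typically trivial whether or not there is arbitrage. The object that matters is then
$$
A_t=\int_0^tP_sb_s\,ds,\qquad P_s=\text{orthogonal projection onto }\ker c_s,
$$
which we call the \emph{singular drift}. It is invariant under equivalent changes of measure, and it vanishes in an arbitrage-free market.

Recovering $A$ from discrete data is delicate. Over a step of length $1/n$, the drift is of order $1/n$ and the risk is of order $n^{-1/2}$. The hedge that removes the risk must be learnt from the same data, and it changes while it is being learnt. This article determines how well that can be done.

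\subsection{Contributions}
Let $M$ take values in a separable Hilbert space $E$, and observe it at the times $i/n$ with additive noise of known level $\eta\in[0,1]$. For the rate results we assume that $b$ and $\sigma$ are bounded and that $\sigma$ is $H$-H\"older in fourth mean, with $0<H\le1/2$. We also assume that $m$ principal components leave $O(m^{1-2\alpha})$ of the spot variance unexplained. The value $\alpha=1/2$ imposes no restriction, and $\alpha=\infty$ stands for bounded rank. The coefficients are adapted processes, with no Markov structure or independence from $B$. Set
\begin{equation}\label{rate}
\gamma=\frac1H+\frac1\alpha,\qquad
\rho_n=\max\Big\{n^{-1/\gamma},\ \Big(\frac{\eta^2}{n}\Big)^{1/(2+2\gamma)}\Big\}.
\end{equation}
In (i) and (ii), the drift outside the kernel is assumed to have a bounded market price of risk.

\begin{enumerate}
\item[(i)] \emph{Detection.} Consider a singular drift of size $\delta_n$, a fixed fraction of which accumulates in a prescribed direction. It can be detected if $\delta_n/\rho_n\to\infty$. No test does better than guessing, in the minimax sense, if $\delta_n/\rho_n\to0$. No spectral gap is needed (Theorem \ref{thtest} and Corollary \ref{minimax}).

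\item[(ii)] \emph{Estimation.} If $\sigma$ has bounded rank and a spectral gap, the whole process $A$ can be estimated uniformly at rate $\rho_n$, and this is optimal. For $H=1/2$ the rate is $n^{-1/2}$ without noise and $n^{-1/6}$ with $\eta=1$ (Theorem \ref{thest} and Corollary \ref{minimax}).

\item[(iii)] \emph{Nonsingular volatility.} An excess drift of constant sign in a prescribed direction is detected if, for a fixed fraction of the time, its Sharpe ratio stays large when $c_t$ is replaced by $c_t+\rho_n^2I$. Here $\rho_n$ cannot be replaced by anything of smaller order (Theorem \ref{thsharpe} and Corollary \ref{minimax}).

\item[(iv)] \emph{No regularity.} One test has prescribed level over all arbitrage-free models with given bounds on the volatility and the market price of risk. It is consistent against \emph{every} nonzero singular drift in models with locally bounded coefficients. It also attains (i), up to a power of $\log n$, for all $(H,\alpha)$ at once (Theorem \ref{thuniv}). No test has both errors tending to zero in this generality (Proposition \ref{nocons}).
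\end{enumerate}
The lower bounds are proved for Gaussian noise. They require $\dim E\ge2$ if $\alpha=\infty$, and $\dim E=\infty$ otherwise.

The rate has a simple meaning. To hedge down to a residual volatility $\rho$, one must neutralize about $\rho^{-1/\alpha}$ principal components, and this takes as many increments. To rise above the noise, each increment must span a time $\max\{1/n,\eta/(\sqrt n\rho)\}$. All of them must be collected within the time $\rho^{1/H}$ for which the hedge remains valid. The smallest feasible $\rho$ is $\rho_n$.

The closest statistical literature concerns the spectrum of $c_t$. It includes the spot principal components of A\"it-Sahalia and Xiu \cite{AX} and the rank tests of Jacod and Podolskij \cite{JP}, Rei\ss{} and Winkelmann \cite{RW} and Steck \cite{St}. In these works the drift is absent or is a nuisance. V\'azquez and Farinelli \cite{VF} proposed measuring arbitrage through the returns of portfolios in an estimated null space of the covariance. To our knowledge, neither optimal rates nor a test with the generality of (iv) were known for that problem. Drift burst tests \cite{COR} look for a locally exploding drift, whereas ours may be bounded and tend to zero. Christensen and van der Wel \cite{CW} test term structure drift restrictions on long samples. Da, Nagel and Xiu \cite{DNX} study the cost of learning expected returns in large cross-sections, while the cost here comes from learning the risk. Schroers \cite{Sch} finds that bond markets have many drivers whose shapes vary in time, which motivates allowing $\alpha<\infty$.

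We borrow three ideas. Noise is reduced by pre-averaging \cite{JLMPV}. Recent increments are analysed as a Gaussian sketch of $\sigma$, as in randomized linear algebra \cite{HMT}. The tests are gains of trading strategies, in the spirit of \cite{SV}. For the lower bound, we absorb the drift into a perturbation of the hedge that anticipates the Brownian path. We do not derive limit distributions, and we do not treat jumps or asynchronous sampling.

\subsection{Organization of the paper}
Section \ref{secprel} fixes the setting, and Section \ref{secex} gives two examples. Section \ref{secsketch} constructs the hedges. Sections \ref{secest} and \ref{sectest} treat estimation and testing. Section \ref{seclow} proves the lower bounds. The Appendix shows that two restrictions in (iv) cannot be removed.

\section{Assumptions and Preliminary Results}\label{secprel}

\subsection{Notation}
We work on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le1},\P)$ with a cylindrical Brownian motion $B$ on $\ell^2$. The space $E$ is a real separable Hilbert space, possibly $\R^d$. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_{(2)}$ for the Hilbert--Schmidt norm. The singular values of an operator $S$ are $s_1(S)\ge s_2(S)\ge\cdots$, and $S^\dagger$ is its pseudoinverse.

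In \eqref{model}, $b$ and $\sigma$ are predictable, and $\sigma_t:\ell^2\to E$ is Hilbert--Schmidt. A process is \emph{locally bounded} if it is bounded up to stopping times $\tau_r$ with $\P(\tau_r<1)\to0$. We fix a constant $K\ge2$. The symbol $\lesssim$ hides constants that depend only on $K$ and, where they appear, on $H$, $\alpha$ and the constant $\kappa$ of Definition \ref{fit}. They never depend on $E$, $n$ or $\eta$.

\subsection{The singular drift}
The projection $P_t$ is the strong limit of $(I+Nc_t)^{-1}$ as $N\to\infty$, so it is predictable. Since $P_t\sigma_t=0$, we have $A_t=\int_0^tP_s\,dM_s$. The portfolio $P_tb_t$ earns $\int_0^1\|P_tb_t\|^2dt$ without risk.

\begin{definition}
The model is \textbf{arbitrage-free} if $b=\sigma\theta$ for a predictable $\theta$, the market price of risk, with $\int_0^1\|\theta_t\|^2dt<\infty$ a.s. The class $\mathcal N(K)$ consists of the arbitrage-free models with $\|\sigma_t\|_{(2)}\le K$ and $\int_0^1\|\theta_t\|^2dt\le K^2$.
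\end{definition}

For finitely many assets, this is the structure condition, which is equivalent to the absence of arbitrage of the first kind; see \cite{Fo}. It implies $A\equiv0$.

\subsection{Observations and classes of models}
The following assumption is in force throughout.

\begin{assumption}
We observe $Y_i=M_{i/n}+\eta\varepsilon_i$ for $0\le i\le n$. The level $\eta\in[0,1]$ is known and may depend on $n$. The $\varepsilon_i$ are centred, independent of each other and of $\mathcal F_1$, and satisfy $\E\|\varepsilon_i\|^4\le3$.
\end{assumption}

For $H\in(0,1/2]$ and $\alpha\in[1/2,\infty]$, let $\mathcal C(H,\alpha,K)$ be the class of models that satisfy the following conditions for all $s,t$.

\medskip
\noindent\textbf{(C1)} $\|b_t\|\le K$ and $\|\sigma_t\|_{(2)}\le K$.

\noindent\textbf{(C2)} $\E\|\sigma_t-\sigma_s\|_{(2)}^4\le K^4|t-s|^{4H}$.

\noindent\textbf{(C3)} If $\alpha<\infty$, then $\sum_{i>m}s_i(\sigma_t)^2\le K^2m^{1-2\alpha}$ for all $m\ge1$. If $\alpha=\infty$, then $\operatorname{rank}\sigma_t\le K$.
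\medskip

\noindent Some results also use the following two conditions.

\medskip
\noindent\textbf{(C4)} $b-Pb=\sigma\theta$ for a predictable $\theta$ with $\int_0^1\|\theta_t\|^2dt\le K^2$.

\noindent\textbf{(G)} The nonzero singular values of $\sigma_t$ are at least $1/K$.

\begin{definition}
Fix a unit vector $e\in E$. For $\delta>0$, the alternative $\mathcal A(\delta)$ consists of the models in $\mathcal C(H,\alpha,K)$ that satisfy (C4) and, almost surely,
$$
\sup_t\|P_tb_t\|\le\delta,\qquad \sup_t|\la e,A_t\ra|\ge\delta/K.
$$
\end{definition}

We need two known facts about Gaussian matrices.

\begin{lemma}\label{gauss}
\textup{(a)} Let $S$ be Hilbert--Schmidt on $\ell^2$, and let $G$ have $k$ columns with independent standard normal entries. Then $(\E\|SG\|^4)^{1/4}\lesssim\sqrt k\,\|S\|+\|S\|_{(2)}$.

\textup{(b)} Let $G$ be a standard Gaussian $q\times k$ matrix with $q\ge2$ and $k\ge2q+4$. Then $\E\|G\|^4\lesssim k^2$ and $\E\|G^\dagger\|^4\lesssim k^{-2}$.
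\end{lemma}

\begin{proof}
By \cite[Proposition 10.1]{HMT}, $\E\|SG\|\le\sqrt k\|S\|+\|S\|_{(2)}$ in finite dimension. The map $G\mapsto\|SG\|$ is $\|S\|$-Lipschitz. Gaussian concentration and finite-rank approximation give (a), and hence the first bound in (b). The second follows from \cite[Proposition 10.4]{HMT}, which states for $k-q\ge4$ and $t\ge1$ that
$$
\P\big(\|G^\dagger\|\ge \mathrm{e}\,t\sqrt k/(k-q+1)\big)\le t^{-(k-q+1)}.\qedhere
$$
\end{proof}

\section{Singular drift in asset prices and in stochastic PDEs}\label{secex}

\subsection{A rotating hedge}
Let $W$ be a scalar Brownian motion and $M_t=(W_t,\int_0^tW_s\,dW_s+\delta t)$. Then $\det[M]_1=\int_0^1W_t^2dt-(\int_0^1W_t\,dt)^2>0$, so $\mathcal D=\{0\}$ for every $\delta$. The kernel of $c_t$ is spanned by $(-W_t,1)$, and this portfolio earns exactly $\delta t$. The model is arbitrage-free if and only if $\delta=0$.

\subsection{Heath--Jarrow--Morton models}
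Let the forward rates for maturity dates $T\in[1,T^*]$ satisfy $df_t(T)=F_t(T)dt+\la\varsigma_t(T),dB_t\ra$. In the stochastic PDE notation of \cite{OS}, $f_t(T)=r_t(T-t)$. Take the bond maturing at time $1$ as num\'eraire, so that $M_t(T)=\exp(-\int_1^Tf_t(u)du)$ and $E=L^2[1,T^*]$. With $\Sigma_t(T)=\int_1^T\varsigma_t(u)du$, It\^o's formula gives
$$
\frac{dM_t(T)}{M_t(T)}=\Big(\frac12\|\Sigma_t(T)\|^2-\int_1^TF_t(u)du\Big)dt-\la\Sigma_t(T),dB_t\ra .
$$
Thus $b=\sigma\theta$ is equivalent to $F_t(T)=\la\varsigma_t(T),\Sigma_t(T)+\theta_t\ra$. This is the drift condition of \cite{HJM} under the physical measure. Applied to bond prices, our tests are therefore tests of that condition. They do not presuppose a finite-dimensional realization.

\section{Random sketches and hedged directions}\label{secsketch}

\subsection{Pre-averaged increments}
Fix a resolution $\rho\in(0,1]$ and an integer $m\ge1$. Put
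$$
\ell=\max\{1,\lfloor\eta\sqrt n/\rho\rfloor\},\qquad h=\ell/n,\qquad k=4m+4.
$$
With $h^*=\max\{1/n,\eta/(\sqrt n\rho)\}$ we have
\begin{equation}\label{hbounds}
h^*/2\le h\le h^*,\qquad \eta^2/\ell\le4\rho^2h.
\end{equation}
We call $\rho$ \emph{admissible} if $h\le\rho^2$. By \eqref{rate}, $h^*\le\rho^\gamma$ for $\rho\ge\rho_n$, with equality at $\rho=\rho_n$. Since $\gamma\ge2$, every $\rho\in[\rho_n,1]$ is admissible.

Let $\bar Y_j$ and $\bar\varepsilon_j$ be the averages of $Y_i$ and $\varepsilon_i$ over $j\ell\le i<(j+1)\ell$. Then
$$
D_j:=\bar Y_{j+1}-\bar Y_j=\int w_j\,dM+N_j,\qquad N_j=\eta(\bar\varepsilon_{j+1}-\bar\varepsilon_j),
$$
where $w_j=\ell^{-1}\sum_{i=0}^{\ell-1}\mathbf 1_{(jh+i/n,\,(j+1)h+i/n]}$. The weight $w_j$ takes values in $[0,1]$, is supported in $I_j=(jh,(j+2)h]$, and has integral $h$. Hence $v:=\int w_j^2\in[h/2,h]$. By independence and \eqref{hbounds},
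\begin{equation}\label{noise4}
\E\|\eta\bar\varepsilon_j\|^4\lesssim\rho^4h^2.
\end{equation}

Let $\mathcal J_t=\{j\ge2k:(j+2)h\le t\}$ and $\mathcal J=\mathcal J_1$. The function $\sum_{j\in\mathcal J_t}w_j$ lies between $0$ and $\mathbf 1_{(0,t]}$, and it equals one on $((2k+1)h,t-2h]$. Therefore
\begin{equation}\label{cover}
\int_0^1\Big|\mathbf 1_{(0,t]}-\sum_{j\in\mathcal J_t}w_j\Big|\,ds\le(2k+3)h.
\end{equation}

The regularity of the model enters only through the next definition.

\begin{definition}\label{fit}
Assume (C1). The pair $(\rho,m)$ \textbf{fits} the model with constant $\kappa$ if $\rho$ is admissible, $kh\le\kappa\rho$, and there is an adapted Hilbert--Schmidt process $\sigma'$ such that
$$
\E\int_0^1\|\sigma_u-\sigma'_u\|_{(2)}^4du\le(\kappa\rho)^4,\qquad
\E\|\sigma'_t-\sigma'_s\|_{(2)}^4\le(\kappa\rho)^4,\qquad
\sum_{i>m}s_i(\sigma'_t)^2\le m(\kappa\rho)^2
$$
for all $s,t$ with $|t-s|\le(2k+2)h$.
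\end{definition}

Put $m_*(\rho)=\rho^{-1/\alpha}$ if $\alpha<\infty$, and $m_*(\rho)=K$ if $\alpha=\infty$.

\begin{lemma}\label{fitlemma}
\textup{(a)} Let $\rho\in[\rho_n,1]$ and $m_*(\rho)\le m\le2m_*(\rho)$. Then $(\rho,m)$ fits every model in $\mathcal C(H,\alpha,K)$, with $\sigma'=\sigma$ and a constant depending only on $(H,\alpha,K)$.

\textup{(b)} Fix a model satisfying \textup{(C1)}, and fix $\rho$ and $m\ge\rho^{-2}$. Then $(\rho,m)$ fits the model with constant $K$ for all large $n$.
\end{lemma}

\begin{proof}
(a) We have $kh\lesssim\rho^{-1/\alpha}\rho^\gamma=\rho^{1/H}\le\rho$. Now apply (C2) and (C3).

(b) Let $\sigma'_t=N\int_{(t-1/N)^+}^t\sigma_s\,ds$. In Hilbert--Schmidt norm, this process is bounded by $K$, is $2KN$-Lipschitz, and tends to $\sigma$ in $L^4(dt\otimes d\P)$ as $N\to\infty$. Fix $N$ so that the first inequality holds. The third holds because $K^2\le m(K\rho)^2$. The remaining conditions hold for large $n$ because $h\to0$.
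\end{proof}

\subsection{The sketch}
For $j\in\mathcal J$, let $X_j:\R^k\to E$ be the operator with columns
$$
(kv)^{-1/2}D_{j-2i},\qquad i=1,\dots,k.
$$
It depends only on the $Y_i$ with $i<j\ell$. The operator $X_jX_j^*$ need not be a consistent estimator of the spot covariance, since $k$ may stay bounded. We only need it to measure the risk of every portfolio up to a factor of order one and an additive error of order $\rho$.

For a family $\xi=(\xi_j(s):j\in\mathcal J,\ s\in I_j)$, set
$$
\tn{\xi}_p^p=\sum_{j\in\mathcal J}\int_{I_j}\E\|\xi_j(s)\|^pds.
$$
This is an $L^p$ norm for a measure of total mass at most $2$.

\begin{lemma}\label{sketch}
Suppose that $(\rho,m)$ fits the model. There are random variables $g_j\ge1$ and $r_j(s)\ge0$ with $\tn g_4\lesssim1$ and $\tn r_4\lesssim\rho$ such that, for all $z\in E$ and $s\in I_j$,
\begin{align}
\|\sigma_s^*z\|&\le g_j\big(\|X_j^*z\|+r_j(s)\|z\|\big),\label{sk1}\\
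\|X_j^*z\|&\le g_j\big(\|\sigma_s^*z\|+r_j(s)\|z\|\big).\label{sk2}
\end{align}
\end{lemma}

\begin{proof}
Put $\bar\sigma_j=\sigma'_{(j-2k)h}$. Choose an $\mathcal F_{(j-2k)h}$-measurable isometry $U_j:\R^{2m}\to\ell^2$ onto the span of $2m$ leading right singular vectors of $\bar\sigma_j$. Let $S_j=\bar\sigma_j(I-U_jU_j^*)$. By Definition \ref{fit}, $\|S_j\|\le\kappa\rho$ and $\|S_j\|_{(2)}\le\kappa\rho\sqrt m$.

Let $\Gamma_j$ be the $2m\times k$ matrix with columns $(kv)^{-1/2}\int w_{j-2i}U_j^*dB$. The intervals $I_{j-2i}$ are disjoint and lie after time $(j-2k)h$. Hence $\sqrt k\,\Gamma_j$ is a standard Gaussian matrix. Write
\begin{equation}\label{decomp}
X_j=\bar\sigma_jU_j\Gamma_j+R_j.
\end{equation}
Then $R_j$ is the sum of four operators $R_j^1,\dots,R_j^4$ whose columns are $(kv)^{-1/2}$ times
$$
\int w_{j-2i}S_j\,dB,\qquad \int w_{j-2i}(\sigma-\bar\sigma_j)\,dB,\qquad \int w_{j-2i}\,b\,ds,\qquad N_{j-2i}.
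$$
Lemma \ref{gauss}(a), applied conditionally on $\mathcal F_{(j-2k)h}$, gives $\E\|R^1_j\|^4\lesssim\rho^4$. Next, $\|R^3_j\|_{(2)}\le Kh/\sqrt v\lesssim\rho$, and \eqref{noise4} gives $\E\|R^4_j\|_{(2)}^4\lesssim\rho^4$. The Jensen and Burkholder--Davis--Gundy inequalities yield
$$
\E\|R^2_j\|_{(2)}^4\lesssim\frac1{kh}\sum_{i=1}^k\int_{I_{j-2i}}\E\|\sigma_s-\bar\sigma_j\|_{(2)}^4ds.
$$
Each time belongs to at most two of the intervals $I_j$. Inserting $\sigma'_s$ and using Definition \ref{fit}, we get
\begin{equation}\label{freeze}
\sum_{j\in\mathcal J}\int_{I_{j-2i}}\E\|\sigma_s-\bar\sigma_j\|_{(2)}^4ds\lesssim\rho^4,\qquad 0\le i\le k.
\end{equation}
Therefore $\tn R_4\lesssim\rho$. Set
$$
g_j=1+\|\Gamma_j\|+\|\Gamma_j^\dagger\|,\qquad r_j(s)=\|R_j\|+\|S_j\|+\|\sigma_s-\bar\sigma_j\|.
$$
The moment bounds follow from Lemma \ref{gauss}(b) and \eqref{freeze}. Since $\Gamma_j$ has full row rank, \eqref{decomp} gives
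$$
\|U_j^*\bar\sigma_j^*z\|\le\|\Gamma_j^\dagger\|\big(\|X_j^*z\|+\|R_j\|\|z\|\big),\qquad
\|X_j^*z\|\le\|\Gamma_j\|\|\bar\sigma_j^*z\|+\|R_j\|\|z\|.
$$
These inequalities imply \eqref{sk1} and \eqref{sk2}.
\end{proof}

\subsection{Gains of hedged strategies}
A \emph{strategy} is a family $\pi=(\pi_j)_{j\in\mathcal J}$ in the unit ball of $E$ such that $\pi_j$ is a function of the $Y_i$ with $i<j\ell$. Its gain and its realized variance are
$$
G_t=\sum_{j\in\mathcal J_t}\la\pi_j,D_j\ra,\qquad V=\sum_{j\in\mathcal J}\la\pi_j,D_j\ra^2.
$$
Thus $G_1$ is the gain of the portfolio $\sum_jw_j\pi_j$ at the observed prices.

From now on, stochastic integrals are taken in the filtration $\mathcal F_t\vee\sigma(\varepsilon_0,\dots,\varepsilon_n)$. In it, $B$ is still a Brownian motion and $w_j\pi_j$ is predictable. Conditionally on $\mathcal F_1$, each of $(\la\pi_j,\bar\varepsilon_j\ra)_j$ and $(\la\pi_j,\bar\varepsilon_{j+1}\ra)_j$ is a martingale difference sequence. Since $|\mathcal J|\le1/h$, Doob's inequality and \eqref{noise4} give, in every model,
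\begin{equation}\label{noisegain}
\E\sup_t\Big|\sum_{j\in\mathcal J_t}\la\pi_j,N_j\ra\Big|^2+\E\sum_{j\in\mathcal J}\la\pi_j,N_j\ra^2\lesssim\rho^2.
\end{equation}
For a predictable $\theta$, write $\|\theta\|_2^2=\E\int_0^1\|\theta_t\|^2dt$.

\begin{lemma}\label{gain}
Suppose that $(\rho,m)$ fits the model, $\lambda\ge\rho$, and $\pi$ is a strategy with $\tn{X^*\pi}_4\le\lambda$. Then $\E V\lesssim\lambda^2$ and, for every predictable $\theta$,
$$
\E\sup_t\Big|G_t-\sum_{j\in\mathcal J_t}\int w_j\la\pi_j,b-\sigma\theta\ra ds\Big|\lesssim\lambda(1+\|\theta\|_2).
$$
\end{lemma}

\begin{proof}
By \eqref{sk1} and H\"older's inequality, $\tn{\sigma^*\pi}_2\lesssim\lambda$. The expression inside the absolute value is the sum over $\mathcal J_t$ of
$$
\int w_j\la\sigma^*\pi_j,dB\ra+\int w_j\la\sigma^*\pi_j,\theta\ra ds+\la\pi_j,N_j\ra.
$$
Along even $j$, and along odd $j$, the first terms are martingale differences with total variance at most $\tn{\sigma^*\pi}_2^2$. Apply Doob's inequality to them, the Cauchy--Schwarz inequality to the second terms, and \eqref{noisegain} to the third. For $V$, use the same bounds on the first and third terms, together with $\sum_j(\int w_j\la\pi_j,b\ra ds)^2\le K^2h\le K^2\rho^2$.
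\end{proof}

\section{Estimation of the singular drift}\label{secest}

For a ridge parameter $\mu\ge\rho$, define
\begin{equation}\label{estimator}
\hP_j=\mu^2(\mu^2I+X_jX_j^*)^{-1},\qquad \hA_t=\sum_{j\in\mathcal J_t}\hP_jD_j.
\end{equation}
For a unit vector $e$, the process $\la e,\hA_t\ra$ is the gain of the strategy $\pi_j=\hP_je$. Put $\nu_j=\|\hP_jX_j\|$. This is the maximum of $\mu^2x/(\mu^2+x^2)$ over the singular values $x$ of $X_j$, so $\nu_j\le\mu/2$. In particular, $\lambda=\mu$ is always allowed in the next result.

\begin{proposition}\label{oracle}
Suppose that $(\rho,m)$ fits the model, $\lambda\ge\max\{\rho,\tn\nu_4\}$, and $\|P_tb_t\|\le\delta$ for a constant $\delta$. For every unit vector $e$ and every predictable $\theta$,
$$
\E\sup_t|\la e,\hA_t-A_t\ra|\lesssim\lambda(1+\|\theta\|_2)+\Big(\frac{\lambda\rho}{\mu^2}+\rho\Big)\delta+\E\int_0^1\|b_t-P_tb_t-\sigma_t\theta_t\|dt.
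$$
Moreover, the strategy $\pi_j=\hP_je$ satisfies $\E V\lesssim\lambda^2$.
\end{proposition}

\begin{proof}
Since $\|X_j^*\hP_je\|\le\nu_j$, Lemma \ref{gain} applies. With $a=Pb$, write
$$
\hP_j(b-\sigma\theta)=a-(I-\hP_j)a+\hP_j(b-a-\sigma\theta).
$$
By \eqref{cover}, the first term sums to $A_t$ up to an error $\lesssim\rho\delta$. The last term gives the last term of the bound. For the middle term, note that $I-\hP_j=\mu^{-2}\hP_jX_jX_j^*$ and $\sigma_s^*a_s=0$. Hence \eqref{sk2} gives
$$
\|(I-\hP_j)a_s\|\le\mu^{-2}\nu_j\,g_j\,r_j(s)\,\delta .
$$
By H\"older's inequality, the right side has $\tn\cdot_1$-norm $\lesssim\lambda\rho\delta/\mu^2$.
\end{proof}

\begin{theorem}\label{thest}
Take $\rho=\rho_n$, $m=\lceil m_*(\rho_n)\rceil$ and $\mu=\sqrt{\rho_n}$. Let the model belong to $\mathcal C(H,\alpha,K)$ and satisfy \textup{(C4)}.

\textup{(a)} For every unit vector $e$, $\E\sup_t|\la e,\hA_t-A_t\ra|\lesssim\sqrt{\rho_n}$.

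\textup{(b)} If $\alpha=\infty$ and \textup{(G)} holds, then $\E\sup_t\|\hA_t-A_t\|\lesssim\rho_n$.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma \ref{fitlemma}(a) and Proposition \ref{oracle}, with $\lambda=\mu$ and $\delta=K$.

For (b), we have $\sigma'=\sigma$ and $m\ge K$, so $S_j=0$ in the proof of Lemma \ref{sketch}. By (G), each singular value of $\bar\sigma_jU_j\Gamma_j$ is either zero or at least $1/(Kg_j)$. Let $x>\|R_j\|$ be a singular value of $X_j$. Weyl's inequality and \eqref{decomp} give $x\ge1/(Kg_j)-\|R_j\|$, and so $2x\ge1/(Kg_j)$. Since $\mu^2x/(\mu^2+x^2)\le\min\{x,\mu^2/x\}$, we obtain
$$
\nu_j\le\|R_j\|+2K\mu^2g_j .
$$
We may therefore take $\lambda\lesssim\rho_n$, and the bound of Proposition \ref{oracle} becomes $\lesssim\rho_n$.

It remains to pass to the norm. By \eqref{sk1} and the bound on the rank,
$$
\|\hP_j\sigma_s\|_{(2)}\le\sqrt K\,\|\hP_j\sigma_s\|\le\sqrt K\,g_j(\nu_j+r_j(s)).
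$$
Hence the $E$-valued terms $\int w_j\hP_j\sigma\,dB$ have total variance $\lesssim\rho_n^2$. Doob's inequality holds in $E$, and so does \eqref{noisegain} with $\hP_jN_j$ in place of $\la\pi_j,N_j\ra$. The proofs of Lemma \ref{gain} and Proposition \ref{oracle} now apply to $\hA-A$ itself.
\end{proof}

The rate in (b) is optimal by Corollary \ref{minimax}. We make no such claim for (a). The next section shows that detection at rate $\rho_n$ does not need (G).

\section{Testing absence of arbitrage}\label{sectest}

Given an admissible $\rho$, a strategy $\pi$ and $L\ge2$, we reject absence of arbitrage on the event
\begin{equation}\label{reject}
\mathcal R(\pi,\rho,L)=\Big\{V\le L^2\rho^2\ \text{ and }\ \sup_t|G_t|\ge L^2\rho\Big\}.
\end{equation}
The first condition checks that the hedge has worked. Because of it, no regularity is needed under the null hypothesis.

\subsection{Control of the level}
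For a model in $\mathcal N(K)$, let $\Q$ have density $\exp(-\int_0^1\la\theta,dB\ra-\frac12\int_0^1\|\theta\|^2dt)$ with respect to $\P$. Under $\Q$, the process $M-M_0$ is a martingale, and the noise keeps its law and its independence from $\mathcal F_1$. Since $\E_\Q(d\P/d\Q)^2\le\exp(K^2)$, every event $F$ satisfies
\begin{equation}\label{girsanov}
\P(F)\lesssim\Q(F)^{1/2}.
\end{equation}

\begin{lemma}\label{level}
For every model in $\mathcal N(K)$, every admissible $\rho$ and every strategy $\pi$, we have $\Q(\mathcal R(\pi,\rho,L))\lesssim L^{-2}$.
\end{lemma}

\begin{proof}
Put $x=L\rho$ and $\zeta_j=\int w_j\la\pi_j,dM\ra$. Outside an event of probability $\lesssim L^{-2}$, both random variables in \eqref{noisegain} are at most $x^2$. There, rejection implies that $\sum_j\zeta_j^2\le4x^2$ and that some partial sum of the $\zeta_j$ has modulus at least $Lx/2$. Hence, for one of the two parities, some partial sum over the $j$ of that parity has modulus at least $Lx/4$.

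Fix a parity and restrict $j$ to it. The intervals $I_j$ are then consecutive and disjoint. The continuous martingale $Z_t=\sum_j\int_0^tw_j\la\pi_j,dM\ra$ has increment $\zeta_j$ over $I_j$, and $d[Z]_t\le K^2dt$. Let $\tau_1$ be the first time $t$, in some $I_j$, at which $|Z_t-Z_{jh}|=3x$. Let $\tau_2$ be the first right endpoint of an $I_j$ at which the running sum of the $\zeta_j^2$ exceeds $4x^2$.

Stop $Z$ at $\tau_1\wedge\tau_2$. The squares of its increments over the $I_j$ then sum to at most $4x^2+9x^2$. By orthogonality of the increments and Doob's inequality,
$$
\Q\Big(\sup_t|Z_{t\wedge\tau_1\wedge\tau_2}|\ge Lx/4\Big)\le208/L^2.
$$
On $\{\sum_j\zeta_j^2\le4x^2\}$ we have $\tau_2=\infty$ and $|\zeta_j|\le2x$ for all $j$. If $\tau_1<\infty$ on this event, then $Z$ moves by at least $x$ within time $2h$ after $\tau_1$. By Doob's inequality, this has probability at most $2K^2h/x^2\le2K^2/L^2$. Adding the bounds proves the lemma.
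\end{proof}

\subsection{Main results}
Write $\mathcal T(e,\rho,m,L)$ for the event \eqref{reject} with $\pi_j=\hP_je$ and $\mu=\sqrt L\,\rho$.

\begin{theorem}\label{thtest}
Let $\rho\in[\rho_n,1]$, $m_*(\rho)\le m\le2m_*(\rho)$ and $L\ge2$, and put $\mathcal T=\mathcal T(e,\rho,m,L)$. For every $\delta\ge2KL^2\rho$,
$$
\sup_{\mathcal N(K)}\P(\mathcal T)\lesssim L^{-1},\qquad
\sup_{\mathcal A(\delta)}\P(\mathcal T^c)\lesssim L^{-1/2}.
$$
\end{theorem}

\begin{proof}
The first bound follows from Lemma \ref{level} and \eqref{girsanov}.

If $\mathcal A(\delta)$ is nonempty, then $\delta\le K^2$ by (C1), and so $\rho\lesssim L^{-2}$. Apply Lemma \ref{fitlemma}(a) and Proposition \ref{oracle}, with $\lambda=\mu$ and the $\theta$ of (C4). This gives $\E V\lesssim L\rho^2$ and
$$
\E\sup_t|G_t-\la e,A_t\ra|\lesssim\sqrt L\,\rho+(L^{-1/2}+\rho)\delta\lesssim L^{-1/2}\delta.
$$
We have $\sup_t|\la e,A_t\ra|\ge\delta/K$ and $L^2\rho\le\delta/(2K)$. On $\mathcal T^c$, therefore, either $V>L^2\rho^2$ or $\sup_t|G_t-\la e,A_t\ra|\ge\delta/(2K)$. Markov's inequality concludes the proof.
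\end{proof}

The drift condition can also fail when the kernel of $c_t$ is trivial. Suppose that
\begin{equation}\label{excess}
b_t=\sigma_t\theta_t+\beta_te,\qquad \beta_t\ge0,\qquad\int_0^1\|\theta_t\|^2dt\le K^2,
\end{equation}
with $\beta$ and $\theta$ predictable. Define
$$
\mathcal S_t(\rho)=\beta_t\la e,(c_t+\rho^2I)^{-1}e\ra^{1/2}
=\sup_{z\ne0}\frac{\la z,\beta_te\ra}{(\|\sigma_t^*z\|^2+\rho^2\|z\|^2)^{1/2}}.
$$
This is the Sharpe ratio that the excess drift would offer if each asset carried an additional independent risk of volatility $\rho$. If $\beta_t>0$ and $e$ is not in the range of $\sigma_t$, it tends to infinity as $\rho\to0$.

\begin{theorem}\label{thsharpe}
Take $\rho=\mu=\rho_n$, $m=\lceil m_*(\rho_n)\rceil$ and $\pi_j=\hP_je/\la e,\hP_je\ra^{1/2}$. Let $L\ge2$ and $\mathcal R=\mathcal R(\pi,\rho_n,L)$. Then $\sup_{\mathcal N(K)}\P(\mathcal R)\lesssim L^{-1}$.

Suppose that a model in $\mathcal C(H,\alpha,K)$ satisfies \eqref{excess}, and that the set $\{t:\mathcal S_t(\rho_n)\ge8K^2L^3\}$ has Lebesgue measure at least $1/K$ almost surely. Then $\P(\mathcal R^c)\lesssim L^{-1}$ for all $n\ge n_0(H,\alpha,K)$.
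\end{theorem}

\begin{proof}
By \eqref{estimator}, $\rho^2\|\hP_je\|^2+\|X_j^*\hP_je\|^2=\rho^2\la e,\hP_je\ra$. Hence $\|\pi_j\|\le1$ and $\|X_j^*\pi_j\|\le\rho$. The bound on the level follows from Lemma \ref{level} and \eqref{girsanov}.

Under the alternative, Lemma \ref{gain} gives $\E V\lesssim\rho^2$ and $\E|G_1-\Delta|\lesssim\rho$, where
$$
\Delta=\sum_{j\in\mathcal J}\int w_j(s)\,\beta_s\la e,\hP_je\ra^{1/2}ds.
$$
Put $\Lambda_j(s)=1+g_j+g_jr_j(s)/\rho$, so that $\tn\Lambda_1\lesssim1$. By \eqref{sk2},
$$
\rho^2I+X_jX_j^*\le\Lambda_j(s)^2(\rho^2I+c_s),\qquad s\in I_j.
$$
Inversion reverses this order, so $\beta_s\la e,\hP_je\ra^{1/2}\ge\rho\,\mathcal S_s(\rho)/\Lambda_j(s)$. For $n\ge n_0$ we have $(2k+3)h\le1/(2K)$. The Cauchy--Schwarz inequality and \eqref{cover} then yield
$$
\Delta\sum_j\int w_j\Lambda_j\,ds\ge\rho\Big(\sum_j\int w_j\,\mathcal S_s(\rho)^{1/2}ds\Big)^2\ge\rho\,\frac{8K^2L^3}{4K^2}=2L^3\rho.
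$$
Outside an event of probability $\lesssim L^{-1}$, we have $\sum_j\int w_j\Lambda_jds\le L$, $|G_1-\Delta|\le L^2\rho$ and $V\le L^2\rho^2$. Then $G_1\ge L^2\rho$ and the test rejects.
\end{proof}

\subsection{A test without regularity parameters}
Fix an orthonormal basis $(e_i)$ of $E$ and $L\ge2$, and put $L_p=Lp^2$. Define
$$
\mathcal U=\bigcup_{p}\ \bigcup_{i\le p}\ \bigcup_{q=0}^{2p}\ \mathcal T(e_i,2^{-p},2^q,L_p),
$$
where $p\ge1$ runs over the finitely many integers for which $2^{-p}$ is admissible. This test does not involve $H$, $\alpha$ or $K$.

\begin{theorem}\label{thuniv}
\textup{(a)} We have $\sup_{\mathcal N(K)}\P(\mathcal U)\lesssim L^{-1}$. If $L=\log\log n$, then $\P(\mathcal U)\to0$ in every arbitrage-free model with locally bounded $\|\sigma\|_{(2)}$.

\textup{(b)} Let $L$ be fixed or equal to $\log\log n$, and let $e$ be one of the $e_i$. For all $(H,\alpha,K)$ and $\delta_n\ge\rho_n(\log n)^5$, we have $\sup_{\mathcal A(\delta_n)}\P(\mathcal U^c)\to0$.

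\textup{(c)} If $L$ is fixed, then $\P(\mathcal U^c\cap\{A\not\equiv0\})\to0$ in every model with locally bounded $\|b\|$ and $\|\sigma\|_{(2)}$. If $L=\log\log n$, the same holds in every model that belongs to some $\mathcal C(H,\alpha,K)$.
\end{theorem}

\begin{proof}
(a) Lemma \ref{level} gives $\Q(\mathcal U)\lesssim\sum_pp(2p+1)L^{-2}p^{-4}\lesssim L^{-2}$. Now use \eqref{girsanov}. For the second claim, stop the model so that it belongs to some $\mathcal N(K)$. This changes the data only on an event of arbitrarily small probability.

(b) Choose $p=p_n$ with $\rho_n\le2^{-p}<2\rho_n$, and then $q$ with $m_*(2^{-p})\le2^q<2m_*(2^{-p})$. The index $p_n$ is of order $\log n$. For large $n$, the corresponding event is part of $\mathcal U$, and $\delta_n\ge2KL_p^22^{-p}$. Theorem \ref{thtest} bounds the error by a multiple of $L_p^{-1/2}$, which tends to zero.

(c) Let $L$ be fixed. By stopping, we may assume (C1) for some $K$. For $N\ge1$, put $\theta^N=\sigma^*(c+N^{-1}I)^{-1}b$. Then $\|\theta^N_t\|\le K\sqrt N$ and $b-\sigma\theta^N=(I+Nc)^{-1}b$. By dominated convergence,
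$$
\epsilon_N:=\E\int_0^1\|b_t-P_tb_t-\sigma_t\theta^N_t\|dt\longrightarrow0.
$$
Fix $i$ and $p\ge i$, and consider $\mathcal T(e_i,2^{-p},4^p,L_p)$. By Lemma \ref{fitlemma}(b) and Proposition \ref{oracle}, for large $n$ we have $\P(V>L_p^24^{-p})\lesssim L_p^{-1}$ and
\begin{equation}\label{univbound}
\E\sup_t|G_t-\la e_i,A_t\ra|\lesssim L_p^{1/2}2^{-p}\sqrt N+L_p^{-1/2}+\epsilon_N.
\end{equation}
The threshold $L_p^22^{-p}$ tends to zero as $p\to\infty$. Apply Markov's inequality and let $n$, $p$ and $N$ tend to infinity, in this order. For every $u>0$ we obtain
$$
\P\Big(\mathcal U^c\cap\Big\{\sup_t|\la e_i,A_t\ra|>u\Big\}\Big)\longrightarrow0.
$$
The event $\{A\not\equiv0\}$ is a countable union of the events in braces, so the first claim follows.

For the second claim, choose $(p,q)$ as in (b) and use Lemma \ref{fitlemma}(a). Then \eqref{univbound} and the bound on $V$ hold, while $L_p\to\infty$ and $L_p^22^{-p}\to0$. The conclusion follows in the same way.
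\end{proof}

\section{Optimality of the rates}\label{seclow}

In this section, $\dim E\ge2$ if $\alpha=\infty$ and $\dim E=\infty$ otherwise. The noise is $\varepsilon_i=\chi_ie$, with independent standard normal $\chi_i$. Adding further independent noise, in any direction, can only decrease the total variation distance below.

\begin{theorem}\label{thlow}
There is $c_0=c_0(H,\alpha,K)>0$ with the following property. For every $n$ and $\eta$ there is a prior on deterministic volatilities such that, for $0<\delta\le c_0\rho_n$:

\textup{(a)} With $b=0$, each of these volatilities gives a model in $\mathcal N(K)\cap\mathcal C(H,\alpha,K)$. With $b=\delta e$, it gives a model in $\mathcal A(\delta)$. Moreover $\|P_te\|^2\ge1/2$. If $\alpha=\infty$, the volatility has rank one and satisfies \textup{(G)}.

\textup{(b)} The laws $\bar\P_0$ and $\bar\P_\delta$ of the data for these two drifts, averaged over the prior, satisfy
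$$
\|\bar\P_0-\bar\P_\delta\|_{TV}\lesssim\delta/\rho_n.
$$
\end{theorem}

\begin{proof}
Write $\rho=\rho_n$, and let $\ell$ and $h$ be as in Section \ref{secsketch}. Put $q=\lceil\rho^{-1/\alpha}\rceil$, so that $q=1$ if $\alpha=\infty$. By \eqref{hbounds},
\begin{equation}\label{qh}
\rho^{1/H}/2\le qh\le2\rho^{1/H}.
\end{equation}
Let $Q_i=((i-1)h,ih]$ for $i\in\mathbb Z$. Let $W$ be a two-sided Brownian motion in $\R^d$, and let $e,u_1,\dots,u_d$ be orthonormal in $E$. We consider $M_0=0$ and
$$
dM_t=b\,dt+\varsigma\sum_{j=1}^du_j\,dW^j_t+e\,\la\varphi(t),dW_t\ra,\qquad \varphi=\sum_\iota\xi_\iota f_\iota.
$$
The prior makes the $\xi_\iota$ independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The dimension $d$, the scale $\varsigma$ and the finitely many functions $f_\iota:\R\to\R^d$ are chosen as follows.

\smallskip
\noindent\emph{Case $\alpha=\infty$.} Take $d=1$ and $\varsigma=1$. Cut each $Q_i$ that meets $(0,1]$ into six equal pieces. Let $f_{i,j}$ be the tent of height $c_0\rho$ on the $j$th piece.

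\smallskip
\noindent\emph{Case $\alpha<\infty$.} Take $d=6q+4$ and $\varsigma=c_0\rho$. For each block $((r-1)qh,rqh]$ that meets $(0,1]$, let $\omega_r$ equal one on the block and decrease linearly to zero across the two adjacent blocks. Let $f_{r,j}$ be $c_0\rho\,\omega_r/(3\sqrt d)$ times the $j$th unit vector of $\R^d$.

\medskip
\noindent\textit{Step 1: Proof of} (a). In both cases, $\|\varphi\|\le c_0\rho\le\varsigma$ and $\|\varphi'\|\le12c_0\rho/(qh)$. By \eqref{qh},
$$
\|\sigma_t-\sigma_s\|_{(2)}=\|\varphi(t)-\varphi(s)\|\le12c_0\rho\min\Big\{1,\frac{|t-s|}{qh}\Big\}\le24c_0|t-s|^H.
$$
The operator $\sigma_t$ has rank $d$, and its nonzero singular values lie in $[\varsigma,\sqrt2\varsigma]$. If $\alpha<\infty$, then $d\le16\rho^{-1/\alpha}$, so
$$
\|\sigma_t\|_{(2)}^2\le2d\varsigma^2\le2\cdot16^{2\alpha}c_0^2\,d^{1-2\alpha}.
$$
The tail sum in (C3) vanishes for $m\ge d$, and $d^{1-2\alpha}\le m^{1-2\alpha}$ for $m<d$. Thus (C1)--(C3) hold in both cases if $c_0$ is small, and (G) holds if $\alpha=\infty$.

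The range of $\sigma_t$ is spanned by the vectors $\varsigma u_j+\varphi_j(t)e$. Hence
$$
P_te=\frac{\varsigma^2e-\varsigma\sum_j\varphi_j(t)u_j}{\varsigma^2+\|\varphi(t)\|^2},\qquad
\delta(e-P_te)=\sigma_t\theta_t,\qquad\theta_t=\frac{\delta\,\varphi(t)}{\varsigma^2+\|\varphi(t)\|^2}.
$$
So $\|P_te\|^2=\la e,P_te\ra\ge1/2$ and $\|\theta_t\|\le\delta/(2\varsigma)\le1$. This proves (a).

\medskip
\noindent\textit{Step 2: Absorbing the drift into the hedge.} Put $Z^\iota_t=\int_0^t\la f_\iota,dW\ra$. We construct a vector $\psi=(\psi_\iota)$, depending on the whole path of $W$, such that the remainder $R_t=\delta t-\sum_\iota\psi_\iota Z^\iota_t$ vanishes at the multiples of $h$ in $[0,1]$ and
\begin{equation}\label{absorb}
\E\|\psi\|^2\lesssim\delta^2/\rho^2,\qquad\sup_{0\le t\le1}\E R_t^2\lesssim\delta^2h^2.
\end{equation}

Let $\alpha=\infty$. The vector $z_i=(\int f_{i,j}\,dW)_{j\le6}$ has independent centred Gaussian entries with variance $c_0^2\rho^2h/18$. In dimension six, $\E\|z_i\|^{-4}\lesssim(\rho^2h)^{-2}$. Put $\psi_i=\delta h\,z_i/\|z_i\|^2$. Then $\la\psi_i,z_i\ra=\delta h$, so $R$ vanishes at the multiples of $h$. Also $\E\|\psi_i\|^2\lesssim\delta^2h/\rho^2$, and there are at most $2/h$ values of $i$. For $t\in Q_i$,
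$$
|R_t|\le\delta h\big(1+\|(Z^{i,j}_t)_{j\le6}\|/\|z_i\|\big),
$$
and the Cauchy--Schwarz inequality completes the proof of \eqref{absorb}.

Let $\alpha<\infty$. For each of the $3q$ intervals $Q_i$ in the support of $\omega_r$, put $v_{r,i}=\int_{Q_i}\omega_r^2\in(0,h]$. The rows $v_{r,i}^{-1/2}\int_{Q_i}\omega_r\,dW$ form a standard Gaussian $3q\times d$ matrix $G_r$. Let $y\in\R^{3q}$ have entries $\delta\sqrt h$ on the $q$ central intervals and zero elsewhere. Put
$$
x_r=G_r^\dagger y,\qquad \psi_r=\frac{3\sqrt d}{c_0\rho}\,x_r.
$$
Since $G_rx_r=y$, the quantity $\la x_r,\int_{Q_i}\omega_r\,dW\ra$ equals $\delta h$ if $Q_i$ lies in block $r$, and zero otherwise. Hence $R$ vanishes at the multiples of $h$. Lemma \ref{gauss}(b) gives $\E\|x_r\|^2\lesssim q\delta^2h/d\le\delta^2h$, and so $\E\|\psi_r\|^2\lesssim qh\,\delta^2/\rho^2$. The number of blocks is $\lesssim1/(qh)$, which proves the first bound in \eqref{absorb}.

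For $t\in Q_i$, at most three indices $r$ contribute to $R_t-R_{(i-1)h}$. For each of them, Gaussian regression gives
$$
\int_{(i-1)h}^t\omega_r\,dW=a\int_{Q_i}\omega_r\,dW+z.
$$
Here $a\in[0,1]$, and $z$ is centred, independent of $G_r$, and has covariance at most $hI$. The scalar product of $x_r$ with the first term has modulus at most $\delta h$, and $\E\la x_r,z\ra^2\le h\,\E\|x_r\|^2\lesssim\delta^2h^2$. This proves the second bound.

\medskip
\noindent\textit{Step 3: Proof of} (b). The components of the data orthogonal to $e$ are the same function of $W$ for both drifts. For $b=\delta e$,
$$
\la e,Y_i\ra=\sum_\iota(\xi_\iota+\psi_\iota)Z^\iota_{i/n}+\eta\chi_i+R_{i/n}.
$$
If $\ell=1$, every $R_{i/n}$ vanishes, and we put $\vartheta_i=0$. If $\ell\ge2$, then $\eta>0$ and $h\le\eta/(\sqrt n\rho)$, and we put $\vartheta_i=R_{i/n}/\eta$. In both cases, \eqref{absorb} gives $\E\|\vartheta\|^2\lesssim\delta^2/\rho^2$.

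The data for $b=0$ are a fixed function of $(W,\xi,\chi)$. The data for $b=\delta e$ are the same function of $(W,\xi+\psi,\chi+\vartheta)$. Conditionally on $W$, the shifts are deterministic and $(\xi,\chi)$ has a product density. The square root of each factor $p$ belongs to $H^1(\R)$, so
$$
\int\big(\sqrt{p(x-u)}-\sqrt{p(x)}\big)^2dx\lesssim u^2.
$$
The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation. Therefore
$$
\|\bar\P_0-\bar\P_\delta\|_{TV}\lesssim\E\big(\|\psi\|^2+\|\vartheta\|^2\big)^{1/2}\lesssim\delta/\rho.\qedhere
$$
\end{proof}

\begin{corollary}\label{minimax}
\textup{(a)} The minimax testing risk
$$
\inf_{\text{tests}}\Big\{\sup_{\mathcal N(K)}\P(\text{reject})+\sup_{\mathcal A(\delta_n)}\P(\text{accept})\Big\}
$$
tends to $0$ if $\delta_n/\rho_n\to\infty$, and to $1$ if $\delta_n/\rho_n\to0$.

\textup{(b)} Over the models in $\mathcal C(H,\infty,K)$ that satisfy \textup{(C4)} and \textup{(G)}, the minimax value of $\E\sup_t\|\widetilde A_t-A_t\|$ over all estimators $\widetilde A$ is of exact order $\rho_n$.

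\textup{(c)} If $0<\rho_n'=o(\rho_n)$, there are classes of models in $\mathcal C(H,\alpha,K)$ satisfying \eqref{excess} on which $\inf_t\mathcal S_t(\rho_n')\to\infty$ uniformly, and whose minimax testing risk against $\mathcal N(K)$ tends to $1$.
\end{corollary}

\begin{proof}
(a) For the first claim, use Theorem \ref{thtest} with $\rho=\rho_n$ and $L=(\delta_n/(2K\rho_n))^{1/2}$. For the second, the risk is at least $1-\|\bar\P_0-\bar\P_{\delta_n}\|_{TV}$.

(b) The upper bound is Theorem \ref{thest}(b). For the lower bound, choose $\delta$ of order $\rho_n$ such that the total variation distance is at most $1/2$. We have $\la e,A_1\ra=0$ under one mixture and $\la e,A_1\ra\ge\delta/2$ under the other. Under one of them, any estimator errs by at least $\delta/4$ with probability at least $1/4$.

(c) Take the models of Theorem \ref{thlow} with $\delta_n=(\rho_n\rho_n')^{1/2}$. They satisfy \eqref{excess} with $\theta=0$ and $\beta=\delta_n$. Moreover $\mathcal S_t(\rho_n')\ge\delta_n\|P_te\|/\rho_n'\to\infty$, while $\delta_n/\rho_n\to0$.
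\end{proof}

\begin{remark}
The lower bound uses deterministic volatilities and a constant drift, whereas the upper bounds allow adapted coefficients. Dependence of the volatility on the prices therefore costs nothing in the rate.
\end{remark}

\section{Appendix: Two limits of testability}

In Theorem \ref{thuniv}, a fixed $L$ gives consistency without regularity, and $L\to\infty$ gives a vanishing level without a bound on the market price of risk. No test has both properties.

\begin{proposition}\label{nocons}
Let $E=\R$. Suppose that the rejection probabilities of a sequence of tests tend to zero in every arbitrage-free model with bounded deterministic coefficients. Then there is a model with bounded deterministic coefficients and $A_1=1/2$ in which they tend to zero along a subsequence.
\end{proposition}

\begin{proof}
Take $M_0=0$ and $b=1$. We construct decreasing finite unions of intervals $F_p$, starting from $F_1=[0,1]$. Model $p$ has spot variance $c^p=1-(1-2^{-p})\mathbf 1_{F_p}$, so it is arbitrage-free.

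Given $F_p$, choose $n_p>n_{p-1}$ such that the test based on $n_p$ steps rejects with probability at most $1/p$ in model $p$. Cut $F_p$ into intervals at all observation times for $n_1,\dots,n_p$. In each of them keep a subinterval of relative length $(1-2^{-p})/(1-2^{-p-1})$, and let $F_{p+1}$ be the union of these subintervals. Then $c^{p+1}$ and $c^p$ have the same integral between any two of those observation times.

The functions $c^p$ converge boundedly to $c=1-\mathbf 1_F$, where $F=\bigcap_pF_p$. Since $\int_0^1c^p\,dt=1/2$ for all $p$, the set $F$ has measure $1/2$, and so $A_1=1/2$ in the limit model. For $n=n_p$, the increments of $M$ have the same Gaussian law in the limit model as in model $p$. The rejection probability there is therefore at most $1/p$.
\end{proof}

\begin{remark}
In Theorem \ref{thuniv}(c), the condition $A\not\equiv0$ cannot be replaced by the mere failure of absence of arbitrage. Let $E=\R$ and $x_i=\epsilon i^{-1/2}$. Put $\theta=\pm x_i2^{i/2}$ on $(1-2^{1-i},1-2^{-i}]$, and take $\sigma=1/(1+|\theta|)$ and $b=\sigma\theta$. For every choice of signs the coefficients are bounded and $\int_0^1\theta^2dt=\infty$, so the model is not arbitrage-free. Average over independent uniform signs. The resulting law of the whole path has a density with respect to the law with $b=0$, and the second moment of this density is
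$$
\prod_i\cosh(x_i^2)\le\exp\Big(\frac{\epsilon^4}2\sum_ii^{-2}\Big).
$$
This tends to one as $\epsilon\to0$. Hence no sequence of tests with asymptotic level below one on $\mathcal N(K)$ is consistent against all these models.
\end{remark}

\end{document}
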